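# The Depth of Distance-Preserving Holographic Stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stack can be kept in a vector of fixed width by convolving it with a unitary vector before each new item is added. This paper determines how deep such a stack can be. The setting is any scheme in which each push is a fixed isometry of $\mathbb R^n$ and the clean-up memory assigns a convex region to each of $m$ items. If every sequence must be read correctly, the greatest depth is $\Theta(n+n^2/\log m)$. Circular convolution attains this order with one fixed filter before the clean-up, given $O(n+\log m)$ bits of precision.

The answer changes if the stack is chosen at random and need only read each repetition-free sequence with high probability. Convolution stacks are still limited to depth $O(n^2)$, but non-commuting rotations reach depth $2^{\Omega(n)}$, given that many items and exact arithmetic. When repetitions are allowed, even randomly chosen stacks have depth $O(n^6)$.

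## I Introduction

Among the structures that Plate [15] builds from circular convolution is a stack. An item $v$ is pushed onto a trace $s$ by forming $v+p\circledast s$, and the top is recovered by cleaning up the trace. To stop repeated pushes and pops from corrupting the lower items, he suggests making $p$ *unitary*, that is, giving all its Fourier coefficients modulus one. Every push then preserves distances. Nothing fades, so all the buried items interfere with the top one at full strength. The question is how many of them can be tolerated.

Existing estimates are at most linear in the width $n$. Plate's are of order $n/\log m$ for $m$ random item vectors, assuming that no item is repeated. Frady, Kleyko and Sommer [10] analyze random codes with orthogonal updates and find a capacity for symbols proportional to $n$. Kleyko et al. [14] reach 1.40 bits per dimension experimentally with iterative decoders. For linear reconstruction of past inputs, $n$ is a ceiling [12]. By contrast, contracting updates store an unbounded stack in one real number [18].

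Less is known about limits on vectors chosen by design. Buzzi's theorem on piecewise isometries [7] implies that each distance-preserving stack with polyhedral clean-up regions has finite depth, but it gives no bound in terms of $n$. The lower bound of Ambainis et al. [1] for quantum automata that report their last input requires an error probability bounded away from one half.

This paper proves the following bounds on the greatest depth, for distance-preserving pushes and convex clean-up regions.

| Requirement | Convolution stacks | Arbitrary isometries |
|---|---|---|
| Every sequence is read | $\Theta(n+n^2/\log m)$ | $\Theta(n+n^2/\log m)$ |
| Each sequence is read with probability 0.99 | $O(n^2)$ | $O(n^6)$ |
| Each repetition-free sequence is read with probability 0.99 | $O(n^2)$ | at least $\min\{m,\lfloor 2^{n/2}/20\rfloor\}$ |

The first row is also determined at finite precision. The convolution construction adapts known extremal polynomials [4, 6, 13]. The matching limit comes from comparing two rates of growth for the convex hull of the traces.

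Stacks are defined in Section II. The convolution stack is built in Section III and shown to be optimal in Section IV. Randomly chosen stacks are treated in Section V. The longer derivations are in the appendices.

## II Stacks in a fixed width vector

### II.A Pushing and clean-up

A *stack* of width $n$ on $m\ge2$ items consists of an empty trace $s_\emptyset\in\mathbb R^n$ and, for each item $x$, a Euclidean isometry $U_x$ and a convex region $\Omega_x$. The regions are disjoint. Pushing $x$ applies $U_x$. The clean-up reports $x$ when the trace is in $\Omega_x$, and popping then applies $U_x^{-1}$.

Any clean-up that selects the largest of $m$ affine scores, breaking ties in a fixed order, has convex regions. This includes dot-product matching, nearest-neighbor matching and trained linear readouts.

A stack is *additive* if $U_xs=v_x+Ps$ for a single orthogonal matrix $P$. It is a *convolution stack* if $P$ is convolution by a unitary vector. The general definition also covers Plate's prefix representation $a+a\circledast b+a\circledast b\circledast c$ with unitary items, and binding by multiplication of orthogonal matrices.

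### II.B Depth and precision

The sequence $w=x_0x_1\cdots x_{t-1}$, with $x_0$ on top, has trace $s_w=U_{x_0}\cdots U_{x_{t-1}}s_\emptyset$. It is *read* if $s_{x_i\cdots x_{t-1}}\in\Omega_{x_i}$ for every $i$. A stack *has depth* $L$ if all sequences of length $L$, and hence all shorter ones, are read.

It has depth $L$ *at precision* $b$ if two further conditions hold. Each push moves $s_\emptyset$ by at most 1, and the clean-up remains correct when the trace of any sequence of length $1,\dots,L$ is displaced by less than $2^{-b}$. Pushes and pops do not amplify earlier displacements, so rounding errors at worst add.

Throughout, $\log$ has base 2 and implied constants are absolute.

### II.C Why the usual clean-up gives only linear depth

Suppose an additive stack of depth $L$ is cleaned up by comparing the trace directly with the vectors $v_x$, by dot product or by distance. Then $L<3n$, however the vectors are chosen.

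To see this, take two items $x,y$, and put $u=(v_x-v_y)/2$ and $f(j)=u\cdot P^ju$. The choice between $x$ and $y$ is a threshold on $u\cdot s$, which equals a constant plus $\sum_{j<L}\pm f(j)$. It is always correct only if $f(0)>\sum_{0<j<L}|f(j)|$. The Gram matrix of $u,Pu,\dots,P^{L-1}u$ then has all eigenvalues below $3f(0)$. Its trace is $Lf(0)$ and its rank is at most $n$, which proves the claim.

## III A convolution stack of quadratic depth

The linear limit disappears if the clean-up is applied to $g\circledast s$ for a suitable fixed vector $g$.

**Theorem 1.** *Let $n\ge3$, $m\ge2$ and $b\ge2\log(mn)$. There is a convolution stack with unitary item vectors, read by dot-product clean-up of $g\circledast s$, whose depth at precision $b$ is*
$$\Omega\!\left(\frac{n\,\min\{b,\;n+\log m\}}{\log m}\right).$$

### III.A The filter

An *exponential sum* with $N$ terms is a function $f(t)=\sum_{l=1}^Nc_le^{i\theta_lt}$ with real $\theta_l$. Its *weight* is $W=\sum|c_l|$. Although no term decays, the sum can be large at $0$ and small at about $N^2$ subsequent integers.

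**Lemma 1.** *For integers $1\le k\le\ell$ there is an exponential sum with at most $11\sqrt{k\ell}$ terms and weight at most $2^{27\sqrt{k\ell}}$ such that $f(0)=1$ and $\sum_{j=1}^{\ell}|f(j)|\le2^{-k}$.*

The proof is in Appendix A. A sum can also be *stretched* by an integer factor $\nu$:
$$f_\nu(t)=\sum_l\frac{c_l}{\nu}\sum_{u=0}^{\nu-1}e^{i(\theta_l+2\pi u)t/\nu}.$$
At an integer $t$, this equals $f(t/\nu)$ if $\nu$ divides $t$, and zero otherwise. Stretching multiplies the number of terms by $\nu$ and leaves the weight unchanged.

### III.B Proof of Theorem 1

A real vector has $N_0=\lfloor(n-1)/2\rfloor\ge n/4$ freely chosen complex Fourier coefficients. Suppose $f$ has at most $N_0$ terms and satisfies
$$f(0)=1,\qquad \sum_{0<j<L}|f(j)|\le1/m,\qquad W\le2^{b/2}.\tag{1}$$
Pad it with zero terms, let $\omega=e^{2\pi i/m}$, and for $1\le l\le N_0$ set
$$\hat p_l=e^{i\theta_l},\qquad (\hat v_x)_l=\omega^x,\qquad \hat g_l=c_l.$$
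Extend by conjugate symmetry. At the self-conjugate frequencies put $\hat p=\hat v_x=1$ and $\hat g=0$. Then $p$ and the $v_x$ are unitary and have length one. Take $s_\emptyset=0$.

With $z(s)=\sum_{l=1}^{N_0}c_l\hat s_l$, Parseval's identity gives
$$(g\circledast s)\cdot v_y=\frac2n\,\mathrm{Re}\big(z(s)\,\omega^{-y}\big).$$
The clean-up therefore selects the root of unity nearest to $z(s)$. For a trace, $z(s_w)=\sum_jf(j)\omega^{x_j}$, which is within $1/m$ of $\omega^{x_0}$. A displacement shorter than $2^{-b}$ changes $z$ by less than $W\sqrt n\,2^{-b}\le1/m$. Since $2/m\le\sin(\pi/m)$, the stack has depth $L$ at precision $b$.

It remains to choose $f$. Put $k=\lceil\log m\rceil$ and $a=\min\{N_0/11,\ b/54\}$.

If $a\ge k$, use Lemma 1 with $\ell=\lfloor a^2/k\rfloor$ and stretch by $\nu=\lfloor N_0/(11a)\rfloor$. Then (1) holds with $L=\nu\ell\ge N_0a/(44k)$. This has the required order, since $n\ge\log m$ in this case.

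If $a<k$, then $\min\{b,n+\log m\}=O(\log m)$. Stretching the constant function 1 by $N_0$ gives (1) with $L=N_0$, which suffices. ∎

### III.C An example with 512 elements

For two items the constants can be improved. Take the polynomial $F$ of Appendix A with $r=256$, let $\theta=\pi/160000$, and put
$$f(t)=\cos^{510}(\theta t)\,F(\tan\theta t)^2=\sum_{|l|\le255}c_le^{2il\theta t}.$$
Then $f(0)=1$ and
$$\sum_{j=1}^{40000}|f(j)|\le\sum_{j\ge1}(r^2\theta j)^{-2}=\frac83\left(\frac{40000}{65536}\right)^2<1.$$
Set $\hat p_l=e^{2il\theta}$ and $\hat g_l=c_l$ for $|l|\le255$, with $\hat p_{256}=1$ and $\hat g_{256}=0$. Let the items be $\pm(1,0,\dots,0)$. The first element of $g\circledast s$ is proportional to $\sum_j\pm f(j)$, so its sign gives the top item. In exact arithmetic, a unitary stack of width 512 thus holds any 40,000 bits.

## IV The capacity of distance-preserving stacks

### IV.A How fast the traces can spread

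Let $\mathcal A$ be a finite set of real $d\times d$ matrices, and let $s\in\mathbb R^d$. Write $K_t$ for the convex hull of the vectors $\pm As$, where $A$ ranges over products of at most $t$ members of $\mathcal A$.

**Lemma 2.** *If the norms of products from $\mathcal A$ grow at most polynomially in their length, then for all integers $h\ge1$ and $k\ge0$,*
$$K_{kh}\subset2^{7k}K_{2dh}.$$
*In particular, $K_{4dh}\subset2^{28d}K_{2dh}$.*

The constants do not depend on the matrices. For one matrix this is an estimate of Turán's type [19]. For several it rests on an inequality of the kind introduced by Bochi [3]. Breuillard's explicit version [5, Theorem 6] uses products of length $2d^2$, which would cost at least a factor of $n$ here. Appendix B gives a self-contained proof.

### IV.B The upper bound

**Theorem 2.** *A stack of width $n$ on $m$ items that has depth $L$ satisfies*
$$L<4(n+1)+\frac{60(n+1)^2}{\log m}.$$

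*Proof.* Let $d=n+1$. Lift each trace to $\tilde s=(s,1)\in\mathbb R^d$, so that the pushes become linear maps $\tilde U_x$. Their products grow at most linearly, and their eigenvalues have modulus one. They therefore preserve volume in the span $V$ of all lifted traces. All volumes below are taken in $V$.

Let $\Gamma_t$ be the convex hull of $0$ and the vectors $\tilde s_w$ with $|w|\le t$. For $t<L$, the set $\tilde U_x\Gamma_t$ lies in $\Gamma_{t+1}$ and is a pyramid with apex $0$ over a subset of $\Omega_x\times\{1\}$. These $m$ pyramids meet only at $0$, so
$$\mathrm{vol}\,\Gamma_{t+1}\ge m\,\mathrm{vol}\,\Gamma_t.\tag{2}$$

Define $K_t$ from the maps $\tilde U_x$ and the vector $\tilde s_\emptyset$. Then $\Gamma_t\subset K_t\subset\Gamma_t-\Gamma_t$. The Rogers–Shephard inequality [17] gives $\mathrm{vol}(\Gamma-\Gamma)\le4^d\,\mathrm{vol}\,\Gamma$ for a convex body in dimension at most $d$.

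Put $h=\lfloor L/4d\rfloor$. We may assume $h\ge1$. By Lemma 2, $K_{2dh}$ spans $V$, so $\Gamma_{2dh}$ has positive volume. Combining (2) with Lemma 2,
$$m^{2dh}\,\mathrm{vol}\,\Gamma_{2dh}\le\mathrm{vol}\,K_{4dh}\le2^{28d^2}4^d\,\mathrm{vol}\,\Gamma_{2dh}.$$
Hence $h\log m\le15d$, and the theorem follows from $L<4d(h+1)$. ∎

### IV.C How much precision can be used

**Corollary.** *For $n\ge3$ and $b\ge2\log(mn)$, the greatest depth of a stack at precision $b$ is*
$$\Theta\!\left(\frac{n\,\min\{b,\;n+\log m\}}{\log m}\right).$$
*With unrestricted precision it is $\Theta(n+n^2/\log m)$. Convolution stacks attain both orders.*

*Proof.* Take two different sequences of length $L$ and pop their common top items. This preserves the distance between their traces and leaves different items on top. The original traces were therefore at least $2\cdot2^{-b}$ apart.

All these traces lie within distance $L$ of $s_\emptyset$, so packing gives $m^L\le(1+2^bL)^n$. Theorem 2 gives $\log L=O(b)$, and hence $L\log m=O(nb)$. Theorems 1 and 2 supply the remaining bounds. ∎

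A stack can thus use a constant fraction of the bits in each element, up to about $n+\log m$ bits. Further precision gains at most a constant factor.

### IV.D The effect of decay

Suppose each push multiplies distances by a fixed $\lambda\le1$. The factor $m$ in (2) can be replaced by $m\lambda^n$, and the rest of the proof is unchanged. Theorem 2 then holds with $\log(m\lambda^n)$ in place of $\log m$, provided $\lambda>m^{-1/n}$.

This condition is sharp. For $0<\lambda\le m^{-1/n}$, let $P$ be the cyclic shift and push $x\in\{0,\dots,m-1\}$ by $s\mapsto(x,0,\dots,0)+\lambda Ps$. The first element always lies in $[x_0,x_0+1)$, so the depth is unbounded.

## V Randomly chosen stacks

Plate's guarantees fix the data and draw the vectors at random. Accordingly, let a *random stack* be any probability distribution on stacks of width $n$, including their clean-up regions. It has *reliable depth* $L$ if each sequence of length $L$ is read with probability at least $0.99$. It has reliable depth $L$ *without repetitions* if $L\le m$ and this holds for each sequence of $L$ distinct items.

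### V.A Additive stacks

**Theorem 3.** *A random additive stack of reliable depth $L$, with or without repetitions, satisfies $L=O(n^2)$.*

The proof is in Appendix C. When repetitions are allowed and $m$ is bounded, Theorem 1 shows that this order is exact.

### V.B Exponential depth without repetitions

Excluding repeated items looks like a minor convenience. For general isometries it changes the capacity from polynomial to at least exponential.

**Theorem 4.** *If $1\le L\le\min\{m,\ 2^{n/2}/20\}$, there is a random stack of width $n$ with reliable depth $L$ without repetitions. Its pushes are orthogonal matrices and its clean-up uses linear scores. Only the assignment of a fixed list of matrices and scores to the items is random.*

*Proof.* Give the items the ranks $1,\dots,m$ in uniformly random order, and identify each item with its rank. We first use pushes that are not isometries.

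Let $r=n-2$ and $\omega=e^{2\pi i/m}$. The trace consists of real numbers $y_1,\dots,y_r$ and one complex number $z$. Initially $y_1=1$ and the rest are zero. With $W_i(x)=\Lambda^{x(m+1)^{r-i}}$, pushing $x$ performs the simultaneous updates
$$y_{i+1}\leftarrow y_{i+1}+W_i(x)y_i\quad(i<r),\qquad z\leftarrow z+\omega^x\sum_{i=1}^rW_i(x)y_i.$$
After $x(1),\dots,x(t)$ have been pushed in that order,
$$z=\sum_{k=1}^r\ \sum_{t_1<\dots<t_k\le t}\omega^{x(t_k)}\Lambda^{E(t_1,\dots,t_k)},$$
where $E$ is the $r$-digit number in base $m+1$ with digits $x(t_1),\dots,x(t_k),0,\dots,0$.

For distinct items these exponents are distinct, and they order the subsequences lexicographically. The lexicographically greatest subsequence consists of the *records*, meaning the entries that exceed all later entries. It always ends with the top item $x(t)$. If there are at most $r$ records, it follows that $z/|z|\to\omega^{x(t)}$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that, for each of the finitely many repetition-free sequences with at most $r$ records, the top item uniquely maximizes the score $\mathrm{Re}(z\omega^{-x})$.

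The number $X_t$ of records is a sum of independent indicators with means $1,\frac12,\dots,\frac1t$ [16]. Thus $\mathrm E\,2^{X_t}=t+1$, and
$$\Pr(X_t>r\text{ for some }t\le L)\le\sum_{t=1}^L\frac{t+1}{2^{n-1}}\le\frac{4L^2}{2^n}\le0.01.$$

We now replace the pushes by rotations, reversing a group contraction in the sense of [11]. In the coordinates $y_1,\dots,y_r,\mathrm{Re}\,z,\mathrm{Im}\,z$, each push is lower triangular with unit diagonal. It therefore equals $\exp M_x$ with $M_x$ strictly lower triangular. Let $\Delta=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^n)$ and
$$U_x=\exp\!\big(\Delta M_x\Delta^{-1}-(\Delta M_x\Delta^{-1})^{\mathsf T}\big).$$
This matrix is orthogonal, and as $\epsilon\to0$,
$$\Delta^{-1}U_x\Delta=\exp\!\big(M_x-\Delta^{-2}M_x^{\mathsf T}\Delta^2\big)\longrightarrow\exp M_x.$$
Start from $\Delta(1,0,\dots,0)^{\mathsf T}$ and compute the scores from $\Delta^{-1}s$. For small $\epsilon$, the finitely many strict inequalities between scores still hold. ∎

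### V.C Why repetitions matter

**Theorem 5.** *Every random stack of reliable depth $L$, with repetitions allowed, satisfies $L=O(n^6)$.*

Theorem 2 does not apply directly, because a few misread sequences might account for most of the volume of the hull. Appendix D shows that for random sequences over two items, discarding a small fraction of the traces cannot shrink the hull too far.

## VI Discussion

The gains in depth are paid for in precision. At a fixed word length, packing limits the stored information to about $n$ times that length. The example of Section III.C is therefore not a comparison at equal precision with the experiments of [14]. The construction of Theorem 4 needs exponentially many bits per element, and serves as a separation between kinds of binding rather than a practical design.

Two gaps remain. With two items, the greatest reliable depth lies between orders $n^2$ and $n^6$. Without repetitions, no upper bound in terms of $n$ is proved here for general isometries.

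## VII Conclusion

When pushes preserve distance, clean-up regions are convex and every sequence must be read, one filter raises the depth of a binary convolution stack from linear to quadratic. No other choice of isometries improves on this by more than a constant factor. Non-commuting rotations have an exponential advantage when they are chosen at random, items are not repeated and precision is unrestricted.

## Appendix A. The filter

The polynomial below combines prescribed zeros with a Chebyshev factor, as in [4, 13]. The degree $\sqrt{k\ell}$ also appears in [6]. We need in addition to convert it to an exponential sum and bound its weight.

Let $T_r$ be the Chebyshev polynomial of degree $r$, and put
$$F(y)=\frac{1-T_r(1-2y)}{2r^2y}.$$
This polynomial has degree $r-1$, with $F(0)=1$ and $0\le F(y)\le1/(r^2y)$ on $(0,1]$. Its roots are all positive, so the absolute values of its coefficients sum to $F(-1)=(T_r(3)-1)/(2r^2)\le6^{r-1}$.

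Take $r=\lceil\sqrt{8\ell/k}\,\rceil$, $\theta=\pi/(4\ell)$ and $y_j=\tan j\theta$. Then $r^2\theta\ge2\pi/k$, and $j\theta\le y_j\le1$ for $1\le j\le\ell$. Define
$$Q(y)=F(y)^{k+2}\prod_{i=1}^k(1-y/y_i).$$
Its degree $D=(k+2)(r-1)+k$ is at most $9.5\sqrt{k\ell}$. It vanishes at $y_1,\dots,y_k$. For $k<j\le\ell$, the product over $i$ has modulus at most $y_j^k/(\theta^kk!)$, so
$$|Q(y_j)|\le\frac1{k!\,(r^2\theta)^k}\cdot\frac1{(r^2\theta j)^2}\le\Big(\frac e{2\pi}\Big)^k\Big(\frac k{2\pi j}\Big)^2.$$
The sum over $j>k$ is at most $(e/2\pi)^k\,k/(4\pi^2)\le2^{-k}$.

Let $f(t)=\cos^D(\theta t)\,Q(\tan\theta t)$. Then $f(0)=1$ and $|f(j)|\le|Q(y_j)|$. As a homogeneous polynomial of degree $D$ in $\cos\theta t$ and $\sin\theta t$, it is an exponential sum with $D+1\le11\sqrt{k\ell}$ terms. Its weight is at most the sum of the absolute coefficients of $Q$. Finally,
$$\prod_{i=1}^k\Big(1+\frac1{y_i}\Big)\le\binom{2\ell+k}{k}=\sum_i\binom{2\ell}i\binom ki\le\sum_i\frac{(2k\ell)^i}{(i!)^2}\le e^{2\sqrt{2k\ell}}.$$
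Hence $W\le6^{3\sqrt{8k\ell}}e^{2\sqrt{2k\ell}}\le2^{27\sqrt{k\ell}}$. ∎

## Appendix B. The growth of convex hulls

**Lemma 3.** *Let $\|\cdot\|$ and $|\cdot|$ be norms on $\mathbb R^d$. If $2d$ matrices each have operator norms $\|A\|\le1$ and $|A|\le1/64$, their product has $\|\cdot\|$-norm at most $9/16$.*

*Proof.* Let $B$ and $H$ be the respective unit balls. Choose $\delta_0$ with $B\subset\delta_0H$. Inductively, let $\delta_{i+1}\ge0$ be the least number such that
$$B\cap\tfrac1{64}\delta_iH\ \subset\ \tfrac18B+\delta_{i+1}H.\tag{3}$$
Clearly $\delta_{i+1}\le\delta_i/64$.

We claim that $\delta_{d+1}=0$. Otherwise, for each $1\le i\le d+1$, minimality gives a point $u_i\in B\cap\frac1{64}\delta_{i-1}H$ on the boundary of $\frac18B+\delta_iH$. Let $g_i$ be a supporting functional there, scaled so that $g_i(u_i)=1$. Then $|g_i(u)|\le8\|u\|$ and $|g_i(u)|\le|u|/\delta_i$ for all $u$. Consequently
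$$|g_i(u_j)|\le8\quad(j<i),\qquad |g_i(u_j)|\le64^{\,i-j}\quad(j>i).$$
The matrix with entries $16^{\,j-i}g_i(u_j)$ has unit diagonal. In each row, the absolute values of the other entries sum to at most $\frac8{15}+\frac13<1$. The matrix is therefore invertible, which makes $d+1$ vectors in $\mathbb R^d$ independent. This proves the claim.

Put $D_i=B\cap\delta_iH$, so that $D_0=B$ and $D_{d+1}=\{0\}$. If $A$ is one of the matrices and $u\in D_i$, then (3) gives $Au=u'+u''$ with $\|u'\|\le\frac18$ and $|u''|\le\delta_{i+1}$. It follows that $|u'|\le\delta_i/32$ and $\|u''\|\le\frac98$. Thus
$$AD_i\subset\tfrac18D_i+\tfrac98D_{i+1}.$$
Iterating, the norm of the product is at most
$$8^{-2d}\sum_{j\le d}\binom{2d}j9^j\le(9/16)^d.\qquad∎$$

*Proof of Lemma 2.* Restrict to the span of the orbit of $s$, which can only lower the dimension. Call a product of at most $h$ members of $\mathcal A$ a *block*. Let $|u|$ be the supremum of $2^{-k}\|Au\|_2$ over all $k\ge0$ and all products $A$ of $k$ blocks. By polynomial growth this is a finite norm, and every block has norm at most 2 in it.

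Let $B$ be the closed convex hull of $\bigcup_k128^{-k}K_{kh}$. It is the unit ball of a second norm, in which every block has norm at most 128. Lemma 3 applies to the blocks divided by 128, and gives $128^{-k}K_{kh}\subset\frac9{16}B$ for $k\ge2d$. The sets with $k<2d$ lie in $K_{2dh}$.

The support functions therefore satisfy $\sigma_B\le\max\{\sigma_{K_{2dh}},\frac9{16}\sigma_B\}$. Hence $B\subset K_{2dh}$. ∎

## Appendix C. Random additive stacks

The exchange argument and the determinant potential below are adapted from work on row sampling [8, 9].

Let $h=\lfloor L/(8n+4)\rfloor$ and $N=(2n+1)h$. We may assume $h\ge10n$, since otherwise $L=O(n^2)$. For $0\le j<2N$ choose a pair of items $(a_j,b_j)$. If repetitions are allowed, use the same pair throughout. Otherwise use $4N$ distinct items drawn uniformly at random.

Put $e_j=(v_{a_j}-v_{b_j})/2$ and $u_j=P^je_j$. Given the stack, the $e_j$ are exchangeable. Select $x_j\in\{a_j,b_j\}$ by independent fair signs $\varepsilon_j$. The trace of $x_i\cdots x_{2N-1}$ is a constant plus $P^{-i}\sum_{j\ge i}\varepsilon_ju_j$.

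**Most top items stand out.** Fix $i<N$. By Markov's inequality, with probability at least $4/5$ over the stack and the pairs, the clean-up errs on this trace for at most $1/20$ of the signs. Suppose this happens.

The correctly classified traces with $\varepsilon_i=1$ and with $\varepsilon_i=-1$ are finite subsets of disjoint convex sets, so a hyperplane separates them strictly. There are thus a vector $\phi$ and a threshold $\tau$ such that, writing $\alpha=\phi\cdot u_i$ and $X=\sum_{j>i}\varepsilon_j\,\phi\cdot u_j$, the sign of $\varepsilon_i\alpha+X-\tau$ is $\varepsilon_i$ with probability at least $19/20$.

Hence $\Pr(|X-\tau|<\alpha)\ge9/10$, and the symmetry of $X$ gives $\Pr(|X|<\alpha)\ge4/5$. Since $\mathrm EX^4\le3(\mathrm EX^2)^2$, the Paley–Zygmund inequality gives $\Pr(X^2\ge\frac15\mathrm EX^2)\ge16/75>1/5$. The last two events must intersect, so
$$(\phi\cdot u_i)^2>\tfrac15\sum_{j>i}(\phi\cdot u_j)^2.\tag{4}$$

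**Most top items are not too large.** Let $G=\sum_{N\le t<2N}u_tu_t^{\mathsf T}$. Say that a matrix $H$ *covers* $u$ if $uu^{\mathsf T}\preceq H$. The vectors covered by $H$ form a symmetric convex set.

Let $\pi_t$ be the probability that $G-u_tu_t^{\mathsf T}$ fails to cover $u_t$. This failure means $u_t^{\mathsf T}G^+u_t>1/2$, where $G^+$ is the pseudoinverse. These quadratic forms sum to at most $n$, so $\sum_t\pi_t\le2n$. Exchanging $e_i$ with $e_t$ shows that $G$ fails to cover $P^te_i$ with probability at most $\pi_t$.

For uniformly chosen $i<N$, it follows that with probability at least $1-2n/h\ge4/5$, the matrix $G$ covers $P^te_i$ for all $2n+1$ indices $t\in[N,2N)$ congruent to $i$ modulo $h$. In that case apply Lemma 2, with block length one, to the matrix $P^{-h}$ and the deepest of these vectors. At most $4n+1$ steps lead to $u_i$, so
$$u_iu_i^{\mathsf T}\preceq2^{70n}G.\tag{5}$$

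**Comparing determinants.** Some outcome has at least $3N/5$ indices $i$ satisfying both (4) and (5). Fix it. Add their matrices $u_iu_i^{\mathsf T}$ to $G+\eta I$ in decreasing order of $i$, where $\eta>0$ is small.

An addition to the current matrix $H$ multiplies its determinant by $1+u_i^{\mathsf T}H^{-1}u_i$, which is at least $6/5$ by (4). By (5), the final matrix is at most $(1+2^{70n}N)(G+\eta I)$. Hence
$$(6/5)^{3N/5}\le(1+2^{70n}N)^n.$$
This gives $N=O(n^2)$ and proves Theorem 3. ∎

## Appendix D. General random stacks

Let $d=n+1$, $R=C_1d^4$ and $T=5dR$, where $C_1$ is a sufficiently large absolute integer. Put $J=\lfloor L/2T\rfloor$. We derive a contradiction from $J>200d$, which proves Theorem 5.

**Reduction to rare errors.** Use only two items. Some stack in the distribution reads at least half of the sequences of length $L$. Over one of $J$ consecutive windows of $2T$ pushes, the fraction of sequences read is multiplied by at least $2^{-1/J}\ge1-1/J$. Take the trace of a suitable sequence at the start of that window as the new $s_\emptyset$. A uniformly random sequence of any length up to $2T$ is now read with probability at least $1-1/J$.

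Lift to the space $V$ as in Theorem 2. Let $\mathcal A$ consist of the two pushes and their inverses, and define $K_t$ from $\mathcal A$ and $\tilde s_\emptyset$. Repeated use of Lemma 2 gives
$$K_{2T}\subset2^{28d\lceil\log2T\rceil}K_{2d}\subset e^{R/100}K_{2d}.$$
The same holds for every starting vector. So in any norm, and for $D\ge0$,
$$\max_{U\in\mathcal A}\|U\|\le e^D\ \Longrightarrow\ \text{products of length at most }2T\text{ have norm at most }e^{2dD+R/100}.\tag{6}$$

By John's ellipsoid theorem, $V$ has Euclidean coordinates whose unit ball $B$ satisfies $K_{2d}\subset B\subset\sqrt d\,K_{2d}$. In these coordinates the members of $\mathcal A$ have norm $e^{O(d)}$, and $K_{2T}\subset e^{R/100}B$.

**Random traces avoid thin slabs.** Let $s$ be the lifted trace of a random sequence whose length is uniform in $\{0,\dots,T-1\}$. We claim that every unit vector $\phi\in V$ satisfies
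$$\Pr\big(|\phi\cdot s|\ge e^{-R}\big)\ge\frac1{100d}.\tag{7}$$

We use three standard facts about positive definite matrices [2, Chapters 4 and 6]. The metric $\delta(A,A')=\|\ln(A^{-1/2}A'A^{-1/2})\|_F$ is invariant under congruence. The geometric mean $A\#A'$ satisfies
$$\delta^2(A\#A',Z)\le\tfrac12\delta^2(A,Z)+\tfrac12\delta^2(A',Z)-\tfrac14\delta^2(A,A').$$
It also satisfies $s^{\mathsf T}(A\#A')s\le\sqrt{s^{\mathsf T}As\cdot s^{\mathsf T}A's}$.

Let $A$ minimize the following function, a regularized relative of Tyler's scatter objective [20]:
$$\Psi(A)=\delta^2(A,e^RI)+M\,\mathrm E\ln(1+s^{\mathsf T}As),\qquad M=50dR.$$
Since $\Psi(I)\le dR^2+M(R/50+1)\le MR/20$,
$$\mathrm E\ln(1+s^{\mathsf T}As)\le R/20,\qquad \delta(A,e^RI)\le2\sqrt d\,R.\tag{8}$$
In particular, $\ln(1+u^{\mathsf T}Au)\le4\sqrt d\,R$ for all $u\in K_{2T}$.

For each item $x$ put $A_x=\tilde U_x^{\mathsf T}A\tilde U_x$. Since $\delta(\tilde U_x^{\mathsf T}\tilde U_x,I)=O(d^{3/2})$, replacing $A$ by $A_x$ raises the first term of $\Psi$ by at most $O(d^2R)$. Averaged over $x$, the replacement shifts the length of the random sequence by one. It therefore raises the second term by at most $4\sqrt d\,RM/T=40\sqrt d\,R$ on average.

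Both values $\Psi(A_x)$ are at least $\Psi(A)$, so both are $\Psi(A)+O(d^2R)$. The facts above give
$$\Psi(A)\le\Psi(A\#A_x)\le\tfrac12\Psi(A)+\tfrac12\Psi(A_x)-\tfrac14\delta^2(A,A_x),$$
and hence $\delta(A,A_x)=O(d\sqrt R)$.

Thus (6) applies to the norm $\sqrt{u^{\mathsf T}Au}$ with $D=O(d\sqrt R)$, and $2dD\le R/100$ for large $C_1$. By (8), some possible value of $s$ has norm at most $e^{R/40}$. Up to sign, every vertex of $K_{2d}$ is reached from it by at most $2T$ members of $\mathcal A$. Since $B\subset\sqrt d\,K_{2d}$, we obtain
$$A\preceq d\,e^{R/20+R/25}I\preceq e^{R/2}I.$$

Now take $\psi$ with $\psi^{\mathsf T}A^{-1}\psi=1$ and differentiate $\Psi(A+\epsilon\psi\psi^{\mathsf T})$ at $\epsilon=0$. The first term has derivative $2\psi^{\mathsf T}A^{-1}(\ln A-RI)\psi\le-R$. By minimality,
$$\mathrm E\,\frac{(\psi\cdot s)^2}{1+s^{\mathsf T}As}\ge\frac RM=\frac1{50d}.$$
The integrand is at most $\min\{1,(\psi\cdot s)^2\}$. So $(\psi\cdot s)^2\ge1/(100d)$ with probability at least $1/(100d)$. Since $\psi$ has arbitrary direction and length at most $e^{R/4}$, claim (7) follows.

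**Comparing volumes.** Push a sequence $u$ of length $T$ on top of the random sequence defining $s$. For at least half of the choices of $u$, the combined sequence is read with probability at least $1-2/J>1-1/(100d)$.

For such a $u$, let $S_u$ be the set of lifted traces of the lower sequences for which it is read. By (7), the convex hull of $\pm S_u$ contains $e^{-R}B$. By the Rogers–Shephard inequality, the pyramid with apex $0$ spanned by $S_u$ has volume at least $4^{-d}e^{-Rd}\,\mathrm{vol}\,B$.

Apply the pushes of $u$ to this pyramid. The image has the same volume and lies in $e^{R/100}B$. Images for different $u$ meet only at $0$: after their common top items are popped, their bases lie in different clean-up regions. Therefore
$$2^{T-1}\le4^de^{1.01Rd},$$
which is false for $T=5dR$. ∎

## References

[1] A. Ambainis, A. Nayak, A. Ta-Shma, and U. Vazirani. Dense quantum coding and quantum finite automata. *Journal of the ACM*, 49(4):496–511, 2002.

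[2] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[3] J. Bochi. Inequalities for numerical invariants of sets of matrices. *Linear Algebra and its Applications*, 368:71–81, 2003.

[4] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

[5] E. Breuillard. On the joint spectral radius. arXiv:2103.09089, 2021.

[6] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proceedings of FOCS*, 1999.

[7] J. Buzzi. Piecewise isometries have zero topological entropy. *Ergodic Theory and Dynamical Systems*, 21:1371–1377, 2001.

[8] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. In *Proceedings of ITCS*, 2015.

[9] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. In *Proceedings of APPROX/RANDOM*, 2016.

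[10] E. P. Frady, D. Kleyko, and F. T. Sommer. A theory of sequence indexing and working memory in recurrent neural networks. *Neural Computation*, 30(6):1449–1513, 2018.

[11] E. Inönü and E. P. Wigner. On the contraction of groups and their representations. *Proceedings of the National Academy of Sciences*, 39:510–524, 1953.

[12] H. Jaeger. Short term memory in echo state networks. GMD Report 152, 2002.

[13] J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: exact and approximate. *Combinatorica*, 16:465–477, 1996.

[14] D. Kleyko, C. Bybee, P.-C. Huang, C. J. Kymn, B. A. Olshausen, E. P. Frady, and F. T. Sommer. Efficient decoding of compositional structure in holistic representations. *Neural Computation*, 35(7), 2023.

[15] T. A. Plate. Holographic reduced representations. *IEEE Transactions on Neural Networks*, 6(3):623–641, 1995.

[16] A. Rényi. Théorie des éléments saillants d'une suite d'observations. In *Colloquium on Combinatorial Methods in Probability Theory*, Aarhus, 1962.

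[17] C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Archiv der Mathematik*, 8:220–233, 1957.

[18] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.

[19] P. Turán. *On a New Method of Analysis and its Applications*. Wiley, 1984.

[20] D. E. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 15:234–251, 1987.
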